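# Random Unitaries from a Constant Number of Local Quenches: Designs, and Pseudorandomness from Local Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product of constantly many evolutions under time-independent lattice Hamiltonians can be learned efficiently when the evolution times are constant. We show that at longer, sub-polynomial times the same dynamics can be indistinguishable from a Haar-random unitary. The Hamiltonians are two-body and of constant range on a square lattice of $n$ qubits, and there are no ancillas. Unconditionally, for every fixed $q$, a constant number of quenches and time $O(\log^5(n/\epsilon))$ give an ensemble that $q$ adaptive queries distinguish from Haar with advantage at most $\epsilon$, provided this time is at most $\sqrt n$. Assuming a quantum-secure local pseudorandom generator with polynomial stretch, a constant number of quenches and time $n^{o(1)}$ give a pseudorandom unitary. Both results concern forward queries. Without a quench, pseudorandom unitaries and 2-designs with negligible error are known to be impossible at every evolution time. Under the same assumption, these dynamics cannot be learned efficiently to any non-negligible fidelity, and efficient randomized-measurement protocols cannot tell them from complete depolarization.

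---

An analog quantum simulator typically holds a local Hamiltonian fixed, switches it abruptly a few times, and is then measured. Wu, Zhang, Wang and Yuan [1] posed the problem of learning the resulting unitary, a product of $K$ evolutions under unknown lattice Hamiltonians. They gave a polynomial-time algorithm for constant $K$ and constant evolution times, and asked about longer times.

There is reason to expect a small $K$ to help even at long times. For $K=1$ the Hamiltonian is a conserved local observable. This allows generic Hamiltonians to be recovered from a single long evolution time [2]. It also led Cui, Schuster, Mao, Huang and Brandão to a no-go theorem [3]: evolution under one constant-local Hamiltonian never forms a pseudorandom unitary [4], or even a 2-design with negligible error. Known constructions avoid this obstruction by changing the Hamiltonian an unbounded number of times [5], by using many-body or all-to-all interactions [3,6], or by using initialized ancillas [7]. This leaves the following question: *"Can a closed system with short-range interactions look Haar random if its Hamiltonian changes only a constant number of times?"*

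We show that it can. For a fixed number of queries the result is unconditional, and for all efficient observers it follows from one cryptographic assumption. The main difficulty is that every qubit must be randomized, so none can serve as an initialized clock or workspace. We overcome it by evaluating a function with $\Theta(n)$ output bits exactly, with constantly many static Hamiltonians, on a lattice in an arbitrary state.

**Few-quench dynamics** — Place $n=4^\nu$ qubits on a $\sqrt n\times\sqrt n$ square lattice. A Hamiltonian is *two-body of range $\rho$* if

$$H=\sum_X\lambda_Xh_X,\qquad |\lambda_X|\le1,\quad\|h_X\|\le1,$$

where $X$ runs over single qubits and over pairs at distance at most $\rho$. A *$(K,\rho,t)$-ensemble* is a probability distribution over unitaries

$$U=e^{-iH^{(K)}t}\cdots e^{-iH^{(1)}t}\tag{1}$$

in which every $H^{(k)}$ is time-independent and two-body of range $\rho$. We call each factor a *pulse*. For constant $K$ and $\rho$, this is a subclass of the dynamics of Ref. [1] with the restriction on $t$ removed.

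**Problem 1** (Distinguishing dynamics from Haar). *Given queries to $U$, decide whether it was drawn from a specified $(K,\rho,t)$-ensemble or from the Haar measure on all $n$ qubits.*

A distinguisher may keep a quantum memory and act adaptively between queries. It has no access to $U^\dagger$ or to controlled-$U$. Its *advantage* is the absolute difference between its two acceptance probabilities.

**Construction** — Choose two small registers $A$ and $B$ of $\xi$ qubits each. Let $P_u$ be a signed Pauli string on all qubits outside $A$, and let $Q_v$ be one on $A$. Define the *controlled pads*

$$\Lambda_1=\sum_u|u\rangle\langle u|_A\otimes P_u,\qquad \Lambda_2=\sum_v|v\rangle\langle v|_B\otimes Q_v,$$

and set

$$U=C_B\,\Lambda_2\Lambda_1\,C_A,\tag{2}$$

where $C_A$ and $C_B$ are products of independent random single-qubit Clifford gates. For independent uniform Pauli strings, $q$ queries distinguish Eq. (2) from Haar with advantage $O(q^2(2/3)^\xi)$, however large the system is (Appendices B and C).

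It remains to implement a pad whose control is short but whose target is almost the whole lattice. Group the qubits into an $M\times M$ array of constant-size cells. Call a function $F(u)$, with one output bit per cell, *addable* if constantly many pulses implement $y\mapsto y\oplus F(u)$ and restore all other qubits, whatever their state.

**Lemma 1** (Informal). *The outputs of a constant-depth circuit with arbitrary XOR gates, at most $M/\log_2M$ inputs and AND gates, and AND fan-in below $\log_2M$ are addable. Addability is preserved by cellwise Boolean operations, by prefix sums along rows or columns, and by arbitrary copying of rows or columns. Every pulse lasts for time $O(M)$.*

All long-range operations come from engineered transverse-field Ising chains. Large AND gates come from trees of such chains, with switches whose initial positions are unknown. Appendix D gives the formal statements. Appendix E uses them to construct two addable families of functions, one almost $2q$-wise independent and one pseudorandom.

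> **Algorithm 1: Sampling few-quench dynamics**
>
> **Input:** the lattice, a patch size, and an addable family $\mathcal F$.
>
> 1. Tile the lattice with square patches of $M\times M$ cells.
> 2. In each patch, independently draw $C_A$, $C_B$, and constantly many functions from $\mathcal F$ that specify $P_u$ and $Q_v$.
> 3. Compile Eq. (2) into pulses, running all patches in parallel.
> 4. Repeat steps 2 and 3 on the complete patches of the tiling shifted by half a side in both directions.
>
> **Output:** the Hamiltonians $H^{(1)},\dots,H^{(K)}$.

**Theoretical Guarantee** — The first result needs no assumption.

**Theorem 1** (Designs). *For every $q$ there are constants $K,\rho,c$ with the following property. Let $0<\epsilon<1/2$ and suppose that $t=c\log^5(n/\epsilon)\le\sqrt n$. Then there is a $(K,\rho,t)$-ensemble against which every $q$-query distinguisher has advantage at most $\epsilon$.*

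Here $K$ depends on $q$, but not on $n$ or $\epsilon$. To handle all polynomial query counts with a single $K$, we use the following assumption.

**Assumption 1** (Local generator). *For some $\theta>0$ there are functions $G_\kappa:\{0,1\}^\kappa\to\{0,1\}^{\lceil\kappa^{1+\theta}\rceil}$, with each output bit depending on $O(1)$ input bits, whose output on a uniform seed no polynomial-size quantum circuit family distinguishes from uniform with non-negligible advantage.*

This is the quantum version of a standard assumption, for which Goldreich's generator is the usual candidate [8–10].

**Theorem 2** (Pseudorandom unitaries).

*(a) Under Assumption 1 there are constants $K,\rho$, a time $t=n^{o(1)}$, and $(K,\rho,t)$-ensembles against which every polynomial-size distinguisher has negligible advantage. The Hamiltonians can be sampled by non-uniform classical circuits of polynomial size.*

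*(b) Suppose also that the generator is subexponentially secure, and that $\mathsf{NC}^1$ contains a pseudorandom function that is subexponentially secure against superposition queries. Then for every fixed $0<\delta<1$ one can take $t=2^{(\log_2n)^\delta}$, with $K$ and $\rho$ depending on $\delta$.*

Subexponential security means that, for some $0<\alpha\le1$ and all large $\kappa$, quantum circuits of size $2^{\kappa^\alpha}$ have advantage at most $2^{-\kappa^\alpha}$. Both theorems are proved in Appendix F.

**Applications** — The following statements hold under Assumption 1, for the parameters and ensemble of Theorem 2(a). They are proved in Appendix G.

*Hamiltonian dynamics learning:* Even a very weak, average-case version of the problem of Ref. [1] becomes intractable.

**Corollary 1.** *If a polynomial-size learner queries $U$ and outputs a circuit for a channel $\mathcal V$, then the expected entanglement fidelity of $\mathcal V$ with $U$ is negligible.*

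*Verification:* One cannot efficiently check that a device performs few-quench local dynamics at all.

**Corollary 2.** *No polynomial-size tester accepts every unitary of the form (1), and rejects every unitary at diamond distance at least $1/2$ from all of them, with error probability at most $1/3$.*

*Device benchmarking:* A noiseless device can produce data that look like pure noise.

**Corollary 3.** *Consider a polynomial-size protocol that uses the device once per round and keeps only classical information between rounds. It distinguishes $U$ from the completely depolarizing channel with negligible advantage.*

The randomized measurements of Ref. [1] are of this kind.

**Discussion and Outlook** — Energy conservation prevents a single local Hamiltonian from generating random unitaries, but this obstruction can be removed by a constant number of quenches. Under Assumption 1, bounding $K$ therefore cannot replace a bound on the evolution time in a learning theorem.

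Several questions remain. Our constants $K$ and $\rho$ are large, and Ref. [3] excludes only $K=1$, so one quench might suffice. The construction uses two dimensions in an essential way, and it is not secure against inverse queries. Finally, the times in Theorem 2 exceed every power of $\log n$, so the theorem does not decide the logarithmic-time learning question of Ref. [1].

# Supplementary Information

## Appendix A: Comparison to related works

**Random unitaries from Hamiltonians.** Besides its no-go theorem, Ref. [3] constructs pseudorandom unitaries from one Hamiltonian whose terms act on polylogarithmically many qubits. The closest precedent for Theorem 1 is Ref. [6], which obtains $q$-designs by alternating all-to-all Ising Hamiltonians $O(q)$ times. Several recent works study designs generated by products of Hamiltonian evolutions [11]. We know of no earlier proof that constantly many geometrically local quenches, acting on an entire system, give a pseudorandom unitary or a 2-design with negligible error.

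**Shallow circuits.** The circuits of Refs. [5,12] have depth growing with $n$, so running them layer by layer takes unboundedly many quenches. The constant-time constructions of Ref. [7] use many-qubit gates and initialized ancillas.

**Borrowed ideas.** Equation (2) is an unbalanced Pauli variant of the Luby–Rackoff-type ensemble of Ref. [14], and its analysis uses the distinct-subspace idea of Ref. [13]. Lemma 4 is a one-sided form of the gluing lemma of Ref. [5]. The mirror chains come from Ref. [15], and cancellation of unknown register contents comes from Ref. [16]. The switching tree adapts bucket-brigade memory [17] to uninitialized switches. Appendix E follows the constant-overhead approach of Ref. [18], using repeat-accumulate codes [19] and the tree construction of Ref. [20]. The Haar-random case of Corollary 3 is due to Ref. [22].

## Appendix B: Preliminary knowledge

For a random $N\times N$ matrix $U$, define

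$$\Phi_q(U)=\mathbb E\big[(\operatorname{vec}U\operatorname{vec}U^{\,\dagger})^{\otimes q}\big],\qquad \Gamma_q=N^{-q}\sum_{\pi\in S_q}\pi .$$

Here $\operatorname{vec}U^{\,\dagger}$ is the adjoint of the vector $\operatorname{vec}U$, and $\pi$ permutes the factors of $(\mathbb C^{N^2})^{\otimes q}$. By Wick's theorem, $\Gamma_q$ is the moment matrix for independent complex Gaussian entries of variance $1/N$. It equals $q!N^{-q}$ times the symmetric projector.

**Fact 1.** *For $q^2<N$,*
$$(1-q^2/N)\,\Gamma_q\preceq\Phi_q(\mathrm{Haar})\preceq(1-q^2/N)^{-1}\Gamma_q .$$

This is standard. The symmetric subspace is $\bigoplus_{\mu\vdash q}V_\mu\otimes V_\mu$. By Schur orthogonality and the hook-content formula, the Haar moment matrix acts on the $\mu$ summand as $q!/\prod_{(i,j)\in\mu}(N+j-i)$. The bounds follow from $\sum|j-i|\le q^2$.

Fix $q$. Call a random unitary *$\eta$-dominating* if $\Phi_q(U)\succeq(1-\eta)\Gamma_q$.

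**Lemma 2.** *Every $q$-query distinguisher has advantage at most $\eta+q^2/N$ against an $\eta$-dominating unitary.*

*Proof.* We may assume the bound is below one. Purify the distinguisher. Its final vector is linear in $(\operatorname{vec}U)^{\otimes q}$, so each outcome has probability $\operatorname{Tr}[T\Phi_q(U)]$ for some $T\succeq0$. By Fact 1, this is at least $1-\eta-q^2/N$ times its probability under the Haar measure. Apply this to both acceptance and rejection. ∎

**Fact 2** (Zhandry [21]). *Suppose two efficiently samplable distributions are indistinguishable by polynomial-size quantum circuits. Then functions whose values are drawn independently from one or the other are indistinguishable by such circuits, even with superposition queries. Also, a $2q$-wise independent function perfectly simulates a random function for $q$ superposition queries.*

The second statement allows all random functions in our hybrid arguments to be simulated efficiently.

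## Appendix C: Random unitaries from two controlled pads

**Lemma 3.** *Let all $P_u$ and $Q_v$ be independent operators $\pm X^aZ^{a'}$ with uniform signs and exponents. Then Eq. (2) is $q^2(2/3)^\xi$-dominating.*

*Proof.* A uniform signed Pauli string in dimension $D$ satisfies

$$\mathbb EP=0,\qquad \mathbb E\big[P_{xy}\overline{P_{x'y'}}\big]=\delta_{xx'}\delta_{yy'}/D.\tag{3}$$

Order the registers as $A$, $B$, rest. The entries of $V=\Lambda_2\Lambda_1$ are

$$\langle a,v,z|V|u,b,y\rangle=\langle a|Q_v|u\rangle\,\langle v,z|P_u|b,y\rangle .$$

Rows and columns of $\Phi_q(V)$ are indexed by $q$-tuples of labels $(a,v,z;u,b,y)$. Call a tuple *good* if its $u$'s are distinct and its $v$'s are distinct. Let $\Pi$ project onto the good tuples.

Consider an entry $(I,I')$ with $I$ good. Since the Pauli strings have mean zero, the entry vanishes unless every $u$ and every $v$ of $I$ occurs in $I'$. In that case $I'$ is also good. Let $\pi$ match the $u$'s of the two tuples, and let $\sigma$ match the $v$'s.

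Averaging the $P_u$ with Eq. (3) forces the labels $v,z,b,y$ to agree under $\pi$. Hence $\sigma=\pi$. Averaging the $Q_v$ then forces the labels $a$ to agree under $\pi$. So the entry is $N^{-q}$ if $I'$ is a permutation of $I$, and zero otherwise. This is the corresponding entry of $\Gamma_q$.

Thus $\Phi_q(V)$ is block diagonal with respect to $\Pi$, and its good block is $\Pi\Gamma_q$. The other block is positive semidefinite, so $\Phi_q(V)\succeq\Pi\Gamma_q$.

The unitary $R=(C_B\otimes C_A^{\mathsf T})^{\otimes q}$ commutes with $\Gamma_q$. Therefore

$$\Phi_q(U)\succeq\mathbb E[R\Pi R^\dagger]\,\Gamma_q,$$

and the two factors on the right commute. The projector $I-\Pi$ is bounded by a sum of $q(q-1)$ collision projectors. Each is a tensor product of $\xi$ copies of $(I+ZZ)/2$. Averaging one copy over a single-qubit Clifford gate gives

$$\tfrac12I+\tfrac16(XX+YY+ZZ)\preceq\tfrac23I .$$

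Hence $\mathbb E[R\Pi R^\dagger]\succeq(1-q^2(2/3)^\xi)I$. ∎

**Lemma 4** (Gluing). *Let $U_1$ and $U_2$ be independent, $\eta_1$- and $\eta_2$-dominating, and supported on registers whose overlap has dimension $D$. Then $U_2U_1$ is $(\eta_1+\eta_2+q^2/D)$-dominating on the union.*

*Proof.* We may assume $\eta_1,\eta_2<1$. The vector $\operatorname{vec}(U_2U_1)$ is a fixed linear function of $\operatorname{vec}U_2\otimes\operatorname{vec}U_1$. At the cost of a factor $(1-\eta_1)(1-\eta_2)$, we may therefore replace the unitaries by Gaussian matrices $G_1,G_2$.

Inserting a basis of the overlap gives $\operatorname{vec}(G_2G_1)=\sum_{j=1}^Dw_j$. The $w_j$ are independent, have mean zero, and have covariance $I/(ND)$, where $N$ is the dimension of the union.

Expand the $q$th tensor power. A term with $q$ distinct indices is uncorrelated with any term that lacks one of those indices. The distinct-index part is therefore uncorrelated with the remainder, and its second moment is

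$$\frac{D(D-1)\cdots(D-q+1)}{D^q}\,\Gamma_q\succeq(1-q^2/D)\,\Gamma_q .$$

The remainder has a positive semidefinite second moment. ∎

## Appendix D: Computing on an uninitialized lattice

### D.1 Mirror chains

Put $h_{2j-1}=Z_j$ and $h_{2j}=X_jX_{j+1}$. For an integer $\ell\ge2$, define

$$W=\exp\Big(-\frac{i\pi}4\sum_{k=1}^{\ell-1}a_kh_k\Big),\qquad a_k=\sqrt{k(\ell-k)} .$$

After dividing the couplings by $\ell$, this is one pulse of duration $O(\ell)$. So is $W^\dagger$.

**Lemma 5.** *Consider a chain of $L$ qubits.*

*(a) If $\ell=2L$, then $W^\dagger Z_jW=Z_{L+1-j}$.*

*(b) If $\ell=2L+1$ and $h_{2L}$ is replaced by $X_L$, then $W^\dagger X_{L+1-j}W=Z_1\cdots Z_j$.*

*Proof.* Define the Majorana operators $\gamma_{2j-1}=Z_1\cdots Z_{j-1}X_j$ and $\gamma_{2j}=Z_1\cdots Z_{j-1}Y_j$. Then $h_k=-i\gamma_k\gamma_{k+1}$, and the Heisenberg equations are

$$\dot\gamma_k=2a_{k-1}\gamma_{k-1}-2a_k\gamma_{k+1}.$$

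The coefficient matrix is $\pm4iJ_y$ in the spin-$(\ell-1)/2$ representation. At time $\pi/4$ it gives a rotation by $\pi$. Thus $\gamma_k\mapsto\pm(-1)^k\gamma_{\ell+1-k}$ with a common sign, and $W^\dagger h_kW=h_{\ell-k}$. This proves (a).

For (b), apply the same calculation with a fictitious qubit $L+1$, and restrict to the conserved sector $X_{L+1}=1$. There $X_{L+1-j}=\prod_{i=1}^jh_{2(L+1-i)}$, which is mapped to $\prod_{i=1}^jh_{2i-1}$. ∎

### D.2 Addable patterns

Divide a patch into $M\times M$ cells of $b\times b$ qubits, where $M$ and $b$ are powers of two. In this appendix, pulses couple qubits in equal or adjacent cells and last for time $O(M)$. Pulses on disjoint qubits can be merged by rescaling them to a common duration. A layer of disjoint two-qubit gates is one pulse, and a layer of disjoint Toffoli gates takes $O(1)$ pulses.

The control register $u\in\{0,1\}^\xi$ has its $j$th qubit in cell $(j,1)$. A *layer of qubits* consists of one non-control qubit from each cell. A *pattern* is a function $F:\{0,1\}^\xi\to\{0,1\}^{M\times M}$.

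**Definition 1.** A pattern is *addable* if there is a constant $c_0$ such that, for any disjoint layers $y,w_1,\dots,w_{c_0}$, the map

$$|u,y,w_1,\dots,w_{c_0}\rangle\longmapsto|u,y\oplus F(u),w_1,\dots,w_{c_0}\rangle$$

is exactly a product of constantly many pulses.

Below, both constants depend only on the number of rules applied and on their arities. In particular, they do not depend on $M$ or $b$. Constant patterns are addable using $X$ gates. The pattern with $u_j$ in cell $(j,1)$ and zero elsewhere is addable using CNOT gates.

**Lemma 6.** *The following operations preserve addability, as do their versions with rows and columns exchanged.*

1. *In each cell, apply an arbitrary cell-dependent Boolean function to constantly many patterns.*
2. *Cut the columns into segments. Replace each entry by its prefix sum from a chosen end of its segment, or by the sum of its whole segment, modulo two.*
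3. *For any map $\sigma:[M]\to[M]$, replace row $j$ by row $\sigma(j)$.*

*Proof.* (1) Sums are immediate. For a cellwise product, take fresh layers $w_1,w_2$. Apply the Toffoli gates $y\mathrel{\oplus{=}}w_1w_2$ four times. After the successive applications, add $F_1$ to $w_1$, $F_2$ to $w_2$, $F_1$ to $w_1$, and $F_2$ to $w_2$. Both work layers are restored, and $y$ changes by

$$w_1w_2\oplus(w_1\oplus F_1)w_2\oplus(w_1\oplus F_1)(w_2\oplus F_2)\oplus w_1(w_2\oplus F_2)=F_1F_2 .$$

Every Boolean function is a polynomial over $\mathbb F_2$, and cell-dependent coefficients are constant patterns. In particular, we can *mask* any chosen cells to zero.

Rules 2 and 3 are linear. For a linear map $E$, it suffices to implement $y\mathrel{\oplus{=}}Ew$ for a physical layer $w$. Doing this before and after adding $F$ to $w$, and then restoring $w$, adds $EF$ to $y$.

(2) Put a chain on the $w$ qubits of each segment. Conjugate the cellwise CNOT gates from $w$ to $y$ by the pulse of Lemma 5(a). This adds the reversed segment to $y$, so reversal preserves addability.

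Next, control these gates in the $X$ basis and use Lemma 5(b). This adds the prefix sums in reversed order. Composing with reversal gives prefix sums. The sum of a whole segment is the sum of the two prefix sums and the entry itself.

(3) First consider moving row $j$ to row $\pi(j)$, where $\pi$ is a permutation. Draw a chain in five legs, each in its own layer, with the first leg in $w$:

- along row $j$ from column $1$ to column $M$;
- back along row $j$ to column $j$;
- along column $j$ to row $\pi(j)$;
- along row $\pi(j)$ to column $M$;
- back along row $\pi(j)$ to column $1$.

Chains for different $j$ are disjoint and have length at most $5M$. The mirror image of the first-leg qubit at $(j,a)$ is the last-leg qubit at $(\pi(j),a)$. Conjugating the cellwise CNOT gates from the last layer to $y$ by Lemma 5(a) therefore adds the permuted rows.

For general $\sigma$, choose a permutation $\pi$ that makes $\sigma\circ\pi$ nondecreasing. Split the rows into maximal intervals on which $\sigma\circ\pi$ is constant. Permute each required source row to the start of its interval, and mask the other rows. Rule 2 copies it throughout the interval. Finally, move row $j$ to row $\pi(j)$. ∎

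### D.3 AND gates from unknown switches

Call a vector $z(u)\in\{0,1\}^M$ addable if the pattern $F_{ja}=z_j$ is addable. Call a Boolean circuit *shallow* if it consists of XOR, NOT and AND gates and satisfies these conditions:

- It has at most $M$ outputs, and at most $M/\log_2M$ inputs and AND gates in total.
- Every AND gate has fan-in at most $\beta=\log_2M-1$.
- Every directed path contains $O(1)$ AND gates.

**Lemma 7.** *The output vector of a shallow circuit is addable.*

*Proof.* The input vector is addable by taking sums along rows.

*Affine maps.* Suppose $z$ is addable. Mask all cells off the diagonal and take column sums, so that cell $(j,a)$ holds $z_a$. Multiply by a constant pattern $E_{ja}$ and take row sums. This gives $Ez$ for any matrix $E$. Constants can be added by rule 1.

*NOR gates.* Give each gate a band of $\beta+1$ rows. Use an affine map to put its inputs $z_1,\dots,z_\beta$ in the first $\beta$ rows, padding with zeros.

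Draw a binary tree in the band. Its branching vertices in row $j\le\beta$ lie at the odd multiples of $M/2^j$. From each, two arms run $M/2^{j+1}$ cells to the left and right and then step down one row. Every visited cell is a vertex. The arms do not overlap, and all root-to-leaf paths have the same number $L=O(M)$ of vertices.

Place the tree in a layer $w$. Give each branching vertex $v$ a switch qubit $\hat v$ from another layer. Let $|v|$ be the depth of $v$, with the root at depth one. With the couplings of Lemma 5(a), consider

$$H_{\rm tree}=\sum_va_{2|v|-1}Z_v+\sum_{v\to v'}a_{2|v|}\,\Pi_{vv'}X_vX_{v'} .$$

Here $\Pi_{vv'}=I$ if $v$ has one child. If $v$ has two children, the projectors are $|0\rangle\langle0|_{\hat v}$ and $|1\rangle\langle1|_{\hat v}$.

This Hamiltonian becomes two-body after a local change of basis. Conjugate by a Hadamard gate on each $\hat v$, followed by a CNOT from $\hat v$ to $v$. At a branching vertex, $Z_v$ becomes $Z_{\hat v}Z_v$, and the two outgoing terms become $\tfrac12(X_v\pm X_{\hat v})X_{v'}$. All other terms are unchanged. Hence $W=e^{-i\pi H_{\rm tree}/4}$ takes $O(1)$ pulses, for all bands together.

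The switch values $s$ are conserved. For fixed $s$, the active edges form disjoint downward paths. The path from the root ends at a vertex $\operatorname{leaf}(s)$ and carries exactly the Hamiltonian of Lemma 5(a). The other paths act on other qubits. Thus

$$W^\dagger Z_{\rm root}W=\sum_s|s\rangle\langle s|\otimes Z_{\operatorname{leaf}(s)} .$$

We obtain three operations, each of $O(1)$ pulses.

- **Read** adds $w_{\operatorname{leaf}(s)}$ to the $y$ qubit in the root cell. It is a CNOT from the root, conjugated by $W$.
- **Flip** flips $w_{\operatorname{leaf}(s)}$. It is $W^\dagger Z_{\rm root}W$, conjugated by Hadamard gates on the leaves.
- **Toggle** adds the input pattern to the switch layer. It sends $s$ to $s'$, where all switches in row $j$ are flipped if $z_j=1$.

Run the sequence Toggle, Read, Toggle, Flip twice. This restores $s$ and $w$. Both reads address $\operatorname{leaf}(s')$, and between them only $\operatorname{leaf}(s)$ is flipped. So $y$ is flipped exactly when these two leaves coincide.

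If $z=0$, they coincide. Otherwise the two paths separate at the first row with $z_j=1$. We have therefore added $\operatorname{NOR}(z)$, for every initial $s$ and $w$. Row sums turn these outputs into an addable vector.

*The whole circuit.* Maintain an addable vector listing the inputs and all AND values computed so far. The complemented inputs of the next level of AND gates are affine functions of this vector. One round of NOR gates evaluates that level. After $O(1)$ rounds, a final affine map gives the outputs. ∎

## Appendix E: Functions for the pads

### E.1 Almost independent functions

**Lemma 8.** *Fix $q$, let $M$ be sufficiently large, and put $\xi=\lfloor M^{1/5}\rfloor$. There is a distribution over addable patterns whose values at any $2q$ distinct inputs are within total variation distance $4\cdot2^{-M^{1/4}}$ of uniform. The constants in Definition 1 depend only on $q$.*

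*Proof.* We first choose a code. For a four-to-one map $\tau:[M]\to[M/4]$, encode $x\in\mathbb F_2^{M/4}$ as

$$c(x)_j=\bigoplus_{i\le j}x_{\tau(i)},$$

and put $Z(p)=\sum_{x\ne0}p^{|c(x)|}$. We claim that some $\tau$ satisfies

$$Z(1/64)\le2^{-M^{1/4}}.\tag{4}$$

Choose $\tau$ uniformly. If $|x|=s$, the positions where $x_{\tau(i)}=1$ form a uniform $4s$-subset of $[M]$. This subset is determined by the starts and lengths of the $2s$ runs of ones in $c(x)$. The bounds $(a/k)^k\le\binom ak\le(ea/k)^k$ give

$$B_s:=\binom{M/4}s\binom M{2s}\Big/\binom M{4s}\le(322s/M)^s\le81^s .$$

Summing over the run lengths yields

$$\mathbb EZ(1/32)\le\sum_{s\ge1}B_s\,31^{-2s}<0.1 .$$

With $\Delta=M^{1/4}$, the expected number of nonzero $x$ with $|c(x)|\le\Delta$ is at most

$$\sum_{1\le s\le\Delta}B_s\Delta^{2s}\le\sum_{s\ge1}(322M^{-1/4})^s=o(1).$$

By Markov's inequality, some $\tau$ has $Z(1/32)\le1$ and $|c(x)|>\Delta$ for all $x\ne0$. This proves Eq. (4). Fix this $\tau$.

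Identify $u$ with an element of $\mathbb F_{2^\xi}$. For $j\in[M]$ and $l\in[2q+6]$, let $g_{jl}(u)$ be independent uniform $\mathbb F_2$-linear functions of $(1,u,\dots,u^{2q-1})$. By the Vandermonde determinant, each $g_{jl}$ is $2q$-wise independent. Computing the powers takes $O(q\xi^2)$ two-input AND gates in $O(q)$ levels. So each vector $(g_{jl})_j$ is addable by Lemma 7.

Choose independent uniform rows $T_{jl}\in\mathbb F_2^M$, and define

$$Y_j(u)=\bigoplus_lg_{jl}(u)T_{jl},\qquad F_a(u)=\bigoplus_{i\in\tau^{-1}(a)}\ \bigoplus_{j\ge i}Y_j(u)\quad(a\le M/4).$$

These rows are addable by Lemma 6. The map from $Y$ to $F$ is the transpose of the encoder.

Fix $2q$ distinct inputs. Call row $j$ *bad* if the corresponding $2q$ vectors $(g_{jl}(u))_l$ are linearly dependent. Rows are bad independently, each with probability at most $2^{2q}/2^{2q+6}=1/64$.

Condition on the functions $g_{jl}$. On the rows that are not bad, all values of $Y$ at the chosen inputs are independent and uniform, and independent of the other rows. The transposed encoder restricted to these rows is surjective unless some nonzero codeword is supported on the bad rows. That event has probability at most $Z(1/64)$. Outside it, the values of $F$ are exactly uniform.

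Four independent copies fill all $M$ rows. ∎

### E.2 Pseudorandom functions

Composing the generator of Assumption 1 constantly many times and truncating gives a secure generator $G_\kappa$ with $\kappa^4$ outputs and constant locality $d\ge2$. We truncate its output further when convenient.

**Lemma 9.** *Under Assumption 1, there are $M=n^{o(1)}$, $\xi=\omega(\log n)$, and a distribution over addable patterns that is indistinguishable from a random function by $\operatorname{poly}(n)$-size circuits with superposition queries. Under the assumptions of Theorem 2(b), one can take $M=2^{\lfloor(\log_2n)^\delta/2\rfloor}$.*

*Proof.* *Step 1: parameters.* For each fixed $c$ and all large $\kappa$, every circuit of size $\kappa^c$ has advantage at most $\kappa^{-c}$ against $G_\kappa$. Otherwise, choosing the best circuit at each length would violate Assumption 1. Hence the same statement holds with $c$ replaced by some nondecreasing unbounded function $\chi(\kappa)$.

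For large $n$, let $r$ be the largest integer for which $k=\lfloor r^{-3}\log_2n\rfloor$ satisfies

$$\chi(2^k)\ge r^4,\qquad 2^{d+1}d^{\,r^4}\le k .$$

Every fixed $r$ qualifies eventually, so $r\to\infty$. Set

$$\kappa=2^k,\qquad h=r^4,\qquad M=\kappa^{r^2}\le n^{1/r},\qquad \xi=hk\ge\tfrac r2\log_2n .$$

Since $\kappa^{\chi(\kappa)}\ge n^{r/2}$, the generator is secure against $\operatorname{poly}(n)$-size circuits at all seed lengths of at least $\kappa$.

*Step 2: one output bit.* Split the first $\kappa^2$ outputs of $G_\kappa$ into $\kappa$ blocks $G^{(a)}$ of length $\kappa$. Write $u=(u_1,\dots,u_h)$ with digits in $[\kappa]$. For a uniform key $s$, let $f_s(u)$ be the first bit of

$$G^{(u_h)}\circ\cdots\circ G^{(u_1)}(s).$$

In hybrid $j$, replace the state after $j$ digits by a random function of those digits. Consecutive hybrids are indistinguishable by Fact 2. Thus $f_s$ is pseudorandom against superposition queries.

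*Step 3: constant depth.* Unfold the computation of this bit into a $d$-ary tree of depth $h$. Each node refers to one position in a $\kappa$-bit state. The position of a child is determined by the position of its parent and one digit of $u$.

The indicator vector of a node's position is therefore obtained from a product of at most $h$ matrices over $\mathbb F_2$ of size $\kappa\times\kappa$. Each matrix entry is a function of one $k$-bit digit. Any function of $k$ bits is an XOR of at most $\kappa$ monomials, so all entries need only one level of AND gates.

A product of $r$ matrices needs at most $\kappa^{r+1}$ AND gates of fan-in $r$. Since $h=r^4$, four further levels compute all position indicators.

The key bit at a leaf is a linear function of its position indicator. Each truth-table bit of the predicate at an internal node has the form

$$\bigoplus_p[\text{position}=p]\cdot\phi_p(\text{one digit}),$$

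which takes one more level. There are at most $2^{d+1}d^h\le k$ leaf bits and truth-table bits in total. The output is a fixed function of these bits, so a final level suffices.

Thus $f_s$ has constant AND depth, fan-in at most $k$, and $\kappa^{r+O(1)}=M^{o(1)}$ AND gates.

*Step 4: filling the patch.* Put $m=\lceil M^{1/4}\rceil\ge\kappa$. Use independent keys to obtain $m^2$ functions $x_{aa'}(u)$, with $a,a'\in[m]$. Together they use $M^{1/2+o(1)}$ AND gates, so Lemma 7 applies.

Place $x_{aa'}$ in row $(a-1)m+a'$, and mask all of that row except column $a'$. Take column sums over consecutive segments of $m$ rows. Row $am$ now begins with $x_{a1},\dots,x_{am}$.

Apply $G_m$ to each of the $m$ seed columns, keeping $M$ outputs. Every column uses the same dependency graph. The operation therefore consists of $d$ row selections and a cellwise predicate, and Lemma 6 applies. Then apply $G_m$ to the first $m$ entries of every row in the same way. The result $F(u)$ is an addable $M\times M$ pattern.

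By a hybrid argument over columns and rows, this expansion from $m^2$ to $M^2$ bits is a pseudorandom generator. Replace the $x_{aa'}$ by random functions using Step 2, and then apply Fact 2 to the expansion. This proves that $F$ is pseudorandom.

*Step 5: the stronger assumptions.* Take the stated value of $M$. Use the $\mathsf{NC}^1$ function in place of $f_s$, with input length and security parameter $\xi=\lceil(\log_2n)^{2/\alpha}\rceil$. Both this function and $G_m$ are secure against $\operatorname{poly}(n)$-size circuits.

The function has a formula of depth $O(\log\log n)$. Cut it into $O(1/\delta)$ levels of pieces, each with at most $(\log_2n)^{\delta/2}=o(\log M)$ inputs. Expanding each piece into monomials gives constant AND depth and $M^{o(1)}$ AND gates. Step 4 applies unchanged. ∎

## Appendix F: Assembling the ensemble

**Compilation.** Take the family of Lemma 8 or Lemma 9. Let $c_0$ bound the number of work layers needed for an arbitrarily masked pattern from this family. It does not depend on $b$, so we may fix a power of two $b$ with $b^2\ge c_0+2$. Registers $A$ and $B$ each use one qubit from each of the cells $(1,1),\dots,(\xi,1)$.

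To implement $\Lambda_1$, treat the $b^2$ positions in a cell one after another. The qubits at one position form a target layer. Where such a qubit belongs to the control register, substitute another qubit of the cell and mask the pattern there. Every cell has at least $c_0$ further qubits available as workspace.

Adding a pattern to the target applies $X^{F(u)}$. Conjugating an independent copy by Hadamard gates applies $Z^{F'(u)}$. The workspace is restored exactly, so it can be the target of a later round.

One bit $g(u)$ of another independent pattern supplies the sign, through the identity $Z^{g(u)}XZ^{g(u)}X=(-1)^{g(u)}I$ on a non-control qubit. The pad $\Lambda_2$ is implemented in the same way, with control $B$ and all targets outside $A$ masked.

Hence Eq. (2) takes constantly many pulses, of range at most $3b$ and duration $O(M)$. So does Algorithm 1. Scaling down the Hamiltonians makes all durations equal to any prescribed larger time.

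**The ideal ensemble.** Replace every pattern by an independent random function. By Lemma 3, each patch unitary is $q^2(2/3)^\xi$-dominating.

The overlap graph of the two tilings is connected, and every nonempty overlap contains at least $M^2/4$ qubits. Order the patches so that each overlaps an earlier one. Patches in the same tiling commute. We can therefore build the full product by multiplying each new first-tiling patch on the right and each new second-tiling patch on the left.

There are at most $n$ patches. Lemmas 2 and 4 bound the advantage against the ideal ensemble by

$$nq^2\big[(2/3)^\xi+2^{-M^2/4}\big]+q^22^{-n}.\tag{5}$$

**Proof of Theorem 1.** Use Lemma 8, and replace its patterns by random functions one at a time. Each pattern occurs in just one controlled pad, which is used $q$ times.

Expand those $q$ uses over the values of the control register. The acceptance probability becomes a sum of $2^{2q\xi}$ terms. Each has modulus at most one and depends on the pattern at no more than $2q$ inputs. One replacement therefore changes the acceptance probability by at most $8\cdot2^{2q\xi-M^{1/4}}$. There are $O(n)$ replacements.

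Let $M$ be the least power of two exceeding $(C\log(n/\epsilon))^5$. Since $\xi=\lfloor M^{1/5}\rfloor$, the replacement errors and Eq. (5) sum to at most $\epsilon$ when $C$ is large enough in terms of $q$. Finally, choose $c$ so that $t$ exceeds both the pulse durations and $bM$. The hypothesis $t\le\sqrt n$ ensures that the patches fit. ∎

**Proof of Theorem 2.** Use Lemma 9. A controlled pad can be simulated efficiently with superposition queries to its patterns, by computing and uncomputing their values. A hybrid argument over the $O(n)$ independent patterns shows that the real and ideal ensembles are computationally indistinguishable.

For every polynomial $q$, Eq. (5) is negligible because $\xi=\omega(\log n)$ and $M\ge\xi$. The pulse duration is $O(M)$, which gives both time bounds.

Given the generators and the parameters as advice, the sampler draws the keys and Clifford gates and follows the explicit constructions above. This takes polynomial size. ∎

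## Appendix G: Proofs of the applications

By Theorem 2, it suffices to consider a Haar-random $U$. Write $N=2^n$.

**Proof of Corollary 1.** The entanglement fidelity $f$ is the overlap of the normalized Choi states of $\mathcal V$ and $U$. With one further query, a swap test accepts with probability $(1+f)/2$. So the expected fidelity differs negligibly from its value for Haar-random $U$.

Inclusion of symmetric subspaces gives $\Gamma_{q+1}\preceq(q+1)\,\Gamma_q\otimes I/N$. Let $T_o\succeq0$ describe the learner's output $o$, as in Lemma 2. Let $J_o$ be the normalized Choi state of the channel that it outputs. By Fact 1,

$$\mathbb Ef=\frac1N\sum_o\operatorname{Tr}\big[(T_o\otimes J_o)\Phi_{q+1}(\mathrm{Haar})\big]\le(1+o(1))\frac{q+1}{N^2}.$$

This is negligible. ∎

**Proof of Corollary 2.** Rounding the $O(n)$ Pauli coefficients of the Hamiltonians to inverse-polynomial precision gives a diamond-norm $1/2$-net for the unitaries (1), of size $2^{O(n\log n)}$.

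If $U$ is within distance one of a net point, their entanglement fidelity $f$ is at least $3/4$. For a fixed net point and large $n$, Fact 1 with $q=n$ gives $\mathbb Ef^n\le2\,n!/N^{2n}$. By Markov's inequality, $f\ge3/4$ has probability $2^{-\Omega(n^2)}$.

A union bound shows that a Haar-random unitary is at distance at least $1/2$ from the whole class with probability $1-o(1)$. A tester would therefore have advantage at least $1/3-o(1)$, contradicting Theorem 2. ∎

**Proof of Corollary 3.** Fix a complete classical transcript of $q$ rounds. Its probability is $\operatorname{Tr}[(T_1\otimes\cdots\otimes T_q)\Phi_q(U)]$ for some $T_i\succeq0$. For the completely depolarizing channel, it is $\prod_i(\operatorname{Tr}T_i/N)$.

The permanent of a positive semidefinite matrix is at least the product of its diagonal entries [23]. Decompose each $T_i$ into rank-one terms and apply this inequality to the resulting Gram matrices. This gives

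$$\operatorname{Tr}[(T_1\otimes\cdots\otimes T_q)\Gamma_q]\ge\prod_i\frac{\operatorname{Tr}T_i}N .$$

By Fact 1, every transcript is at least $1-q^2/N$ times as likely under the Haar measure as under depolarization. The two transcript distributions are therefore within total variation distance $q^2/N$. ∎
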